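# Adaptive Sampling of Lognormal Media: Sharp Covariance-Free Bounds for Multiscale Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned multiscale solvers compress a fine-scale coefficient into a few numbers, yet existing guarantees require the coefficient to be smooth or statistically homogeneous. We determine how many of its values must be read when neither property holds. Let $\kappa=\kappa_0e^Y$, where $\kappa_0$ is known and $Y$ is a cellwise constant Gaussian field of known law and variance at most $\sigma^2$. We prove that $n$ adaptively chosen cell values predict any coarse matrix defined by energy minimization with mean square error at most $4(e^{\sigma^2}-1)/n$, relative to its mean square trace. The bound holds for **every mesh, trial space, background $\kappa_0$ and covariance**. Whenever it is below one, it is optimal within a factor 18. It yields covariance-free rates for Darcy solutions in $L^2$ and for the gap-weighted GMsFEM subspace loss. Adaptivity is necessary: fixed linear encoders have no algebraic rate over this class, and on planar resistor networks their exponent tends to zero as $\sigma$ grows. The results count readings at inference and do not bound training cost.

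## 1 Introduction

Flow in porous media is commonly modeled by elliptic equations with lognormal coefficients. The Generalized Multiscale Finite Element Method (GMsFEM) of Efendiev et al. [2013] reduces such problems through local computations, which must be repeated for each coefficient. Rudikov et al. [2026] replace these computations by Transolver networks (Wu et al. [2024]), which summarize a field through a limited number of input-dependent averages. Their error bound assumes a small subspace loss. It leaves open whether a rough coefficient has a short summary at all, and whether input dependence matters.

Existing theory treats two regimes. Surrogate rates follow from smoothness of the field or decay of its expansion (Bachmayr et al. [2017], Franco et al. [2023], Marcati et al. [2026]). These estimates are not uniform as the correlation length shrinks. Stochastic homogenization covers short correlations. Optimal variance bounds hold for independent bounded conductances (Gloria and Otto [2011], Rossignol [2016]) and for stationary lognormal fields with integrable Hölder covariance (Clozeau et al. [2024]). A field with structure on many scales need belong to neither regime. To our knowledge, no algebraic rate uniform over all covariances was known.

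We obtain the optimal such rate by reading the coefficient where the solution is expected to dissipate energy. Our main contributions, all for lognormal coefficients of known law, are:

- **Sharp sampling bound:** The worst-case relative mean square error for coarse matrices after $n$ adaptive readings is $\min\{1,(e^{\sigma^2}-1)/n\}$, up to absolute factors. In this sense, upscaling is no harder than estimating an arithmetic mean of lognormal variables.
- **Explicit variance inequality:** The fluctuations of a coarse matrix are controlled by its *mean* energy density, without stationarity or regularity.
- **Multiscale surrogates:** For $\kappa_0\geqslant1$, Dirichlet solutions are predicted in $L^2$ at nearly the rate $n^{-1/d}$, $d\in\{2,3\}$. For backgrounds of bounded contrast, the gap-weighted subspace loss also decays algebraically.
- **Separation from fixed encoders:** Fixed sensors, Karhunen–Loève truncation and active subspaces (Zahm et al. [2020]) cannot match the sampling bound. When arbitrary trial spaces are allowed, they achieve no algebraic rate.

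The proofs use several known devices: Gaussian interpolation between two copies of a field (see Chatterjee [2014]), decorrelation by conditioning (Montanari [2008], Raghavendra and Tan [2012], Chen et al. [2025]), and the energy inequality of Garsia [1973]. The derivative formulas are familiar from random networks (Rossignol [2016]). The new step is Lemma A.2, a closed differential inequality for the overlap of two energy densities.

## 2 Problem Statement and Motivation

Let $\mathcal D\subset\mathbb R^d$ be partitioned into finitely many cells $e\in\mathcal T$. The model problem is

$$-\nabla\cdot(\kappa\nabla u)=f\ \text{ in }\mathcal D,\qquad u=0\ \text{ on }\partial\mathcal D,\qquad \kappa=\kappa_0\,e^{Y_e}\ \text{ on cell } e. \tag{1}$$

The background $\kappa_0$ is deterministic and lies between two positive constants, whose ratio is arbitrary.

**Assumption 2.1** (bounded log-variance)**.** The vector $Y=(Y_e)$ is centered Gaussian with covariance $\Sigma$, and $\Sigma(e,e)\leqslant\sigma^2$ for all $e$, where $\sigma>0$.

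This assumption is in force throughout. A predictor knows the discretization, $\kappa_0$ and $\Sigma$, and may read $n$ entries of $Y$. It cannot hope to reconstruct $Y$, since the cells may be independent and far more numerous than $n$. We ask whether it can nevertheless predict the coarse-scale behavior of (1).

## 3 Preliminaries

Let $\mathcal H=\bigoplus_{e\in\mathcal T}\mathcal H_e$ be a finite-dimensional Euclidean space, and let $1_e$ be the orthogonal projector onto $\mathcal H_e$. A vector $y\in\mathbb R^{\mathcal T}$ acts on $\mathcal H$ as $\sum_ey_e1_e$.

**Definition 3.1** (coarse matrix)**.** Let $U\subset\mathcal H$ be a subspace, and let $B:\mathbb R^J\to\mathcal H$ be linear, with range not contained in $U$. The symmetric matrix $S(y)$ is defined by

$$c^\top S(y)\,c=\min_{v\in Bc+U}\|e^{y/2}v\|^2,\qquad c\in\mathbb R^J. \tag{2}$$

Let $v_a$ be the minimizer for the $a$-th unit vector. The **cell energies** and the total energy are

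$$\nu_e=\sum_{a=1}^Je^{y_e}\|1_ev_a\|^2,\qquad \tau=\sum_e\nu_e=\operatorname{tr}S>0 .$$

We evaluate these quantities at $y=Y$ and measure a prediction $\widetilde S$ by

$$\mathcal E(\widetilde S)=\frac{\mathbb E\|S-\widetilde S\|_F^2}{\mathbb E\,\tau^2}.$$

For $J=1$ this is the usual relative mean square error.

For (1), let $\mathcal H_e$ consist of the gradients of trial functions restricted to $e$, with inner product $\int_e\kappa_0\,p\cdot p'$. Definition 3.1 covers the following objects.

- **Upscaled stiffness matrices.** Let $U$ consist of the gradients of trial functions vanishing on the coarse edges. Let $Bc=\nabla\sum_ic_i\chi_i^0$, where $\chi_i^0$ are the coarse hat functions. Then $S$ is the stiffness matrix of the $\kappa$-harmonic partition of unity. Effective conductivities arise in the same way.
- **Response matrices.** Let $u_f$ be the Galerkin solution in a finite-dimensional space $V\subset H_0^1(\mathcal D)$. By duality, $(f,u_f)$ is the minimum of $\|e^{-Y/2}p\|^2$ over $p\in\mathcal H$ with $\langle p,\nabla v\rangle=(f,v)$ for all $v\in V$. Hence $S_{ij}=(f_i,u_{f_j})$ is a coarse matrix for the field $-Y$.
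- **Networks and direct sums.** The effective conductance of a resistor network is a coarse matrix whose cells are the edges. Direct sums of coarse matrices for the same field are coarse matrices.

Conversely, every model with $J=1$ is a Galerkin problem on an interval for a suitable trial space. Take one subinterval per coordinate of $\mathcal H$, and use the piecewise linear functions whose slope vectors lie in $B1+U$.

## 4 Proposed Method

### 4.1 Energy Sampling Strategy

Fix a noise level $\rho\geqslant0$; exact readings correspond to $\rho=0$. Write $\mathbb E_t$ for expectation given the first $t$ chosen cells and readings. For $t=0,\dots,n-1$:

1. Using fresh randomness, choose $e_{t+1}=e$ with probability $\mathbb E_t\nu_e/\mathbb E_t\tau$.
2. Read $Y_{e_{t+1}}+\rho\sigma\xi_{t+1}$, where $\xi_{t+1}$ is a fresh standard normal variable.

The prediction is $S_n=\mathbb E_nS$.

### 4.2 Theoretical guarantees

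**Theorem 4.1** (uniform error control)**.** *For every coarse matrix, every field satisfying Assumption 2.1, and every $n\geqslant1$,*

$$\boxed{\ \mathcal E(S_n)\leqslant\frac{4(1+\rho^2)(e^{\sigma^2}-1)}{n}\ }.$$

For example, with exact readings and $\sigma=1$, the error is below $7/n$ on every mesh and for every covariance. Trivially, $\mathcal E(S_n)\leqslant1$ as well. The proof is in Appendix A.

**Theorem 4.2** (optimality)**.** *Let $S=N^{-1}\sum_{i\leqslant N}e^{Y_i}$ be the conductivity along $N$ independent layers of log-variance $\sigma^2$.*

*(i) If $N=2n$, every predictor using $n$ adaptive cell readings has $\mathcal E\geqslant\frac1{18}\min\{1,\,4(e^{\sigma^2}-1)/n\}$.*

*(ii) If $N=4n$, every predictor using $n$ adaptive linear functionals of $Y$ has $\mathcal E\geqslant\sigma^4e^{-2\sigma^2}/(128n)$.*

The proof is in Appendix D. The conditional expectations in the strategy depend only on the model and on earlier readings, so they can be tabulated in advance. The number of tests at inference is then independent of the mesh (proof in Appendix B).

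**Corollary 4.3** (regression trees)**.** *In the setting of Theorem 4.1, there is a finite decision tree with tests of the form $Y_e\geqslant\theta$, average depth at most $Cn\log(2n)$, and error $\mathcal E\leqslant17(e^{\sigma^2}-1)/n$. The constant $C$ is absolute.*

Theorem 4.1 rests on the following inequality. Let $N_e$ be the matrix with entries $e^{Y_e}\langle1_ev_a,v_b\rangle$, so that $S=\sum_eN_e$. Put

$$\beta_\sigma=\frac{e^{\sigma^2}-1-\sigma^2}{\sigma^4}.$$

**Proposition 4.4** (variance from mean energies)**.** *If $Y$ is Gaussian with any mean and $\Sigma(e,e)\leqslant\sigma^2$, then*

$$\mathbb E\|S-\mathbb ES\|_F^2\leqslant\sum_{e,e'}\Sigma(e,e')\langle\mathbb EN_e,\mathbb EN_{e'}\rangle_F+\beta_\sigma\sum_{e,e'}\Sigma(e,e')^2\,\mathbb E\nu_e\,\mathbb E\nu_{e'} .$$

For $J=1$ and independent cells, this gives $\operatorname{Var}S\leqslant(e^{\sigma^2}-1)\sum_e(\mathbb E\nu_e)^2$. Equality holds for the layered medium of Theorem 4.2. On a translation-invariant periodic mesh with $N$ independent, identically distributed cells, all mean energies agree. The effective conductivity in any direction therefore satisfies

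$$\operatorname{Var}S\leqslant\frac{e^{\sigma^2}-1}{N}\,(\mathbb ES)^2 .$$

This is the scaling of Gloria and Otto [2011], here with an explicit constant in every dimension.

## 5 Results for Multiscale Surrogates

### 5.1 Results for steady-state solutions

**Corollary 5.1.** *Let $\mathcal D\subset(0,1)^d$, $\kappa_0\geqslant1$ and $\|f\|_{L^2}\leqslant1$. Let $u$ be the Galerkin solution of (1) in any finite-dimensional $V\subset H_0^1(\mathcal D)$. Some predictor $\widetilde u$ using $n$ adaptive cell readings satisfies*

$$\mathbb E\|u-\widetilde u\|_{L^2}^2\leqslant\begin{cases}C_\sigma\,n^{-1}\log(2n),&d=2,\\ C_{\sigma,\delta}\,n^{-2/3+\delta}\quad\text{for every }\delta>0,&d=3.\end{cases}$$

*The constants depend only on their subscripts.*

Up to the logarithm and $\delta$, this is the rate that a uniform grid of $n$ readings gives for a Lipschitz coefficient. Here no regularity is assumed.

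### 5.2 Results for spectral subspaces

Let the local domain be the unit cube $\omega$, with $d\in\{2,3\}$ and finite element space $V^h(\omega)$. Put $a(v,w)=\int_\omega\kappa\nabla v\cdot\nabla w$ and $s(v,w)=\int_\omega\kappa vw$. Let $W$ be spanned by the first $L$ eigenvectors of $a(\phi,\cdot)=\lambda s(\phi,\cdot)$, where $L<\dim V^h(\omega)$.

For an $L$-dimensional prediction $\widetilde W\subset L^2(\omega)$, the loss of Rudikov et al. [2026] is $\mathcal L_1=L-\operatorname{tr}(P_WP_{\widetilde W})$, with $s$-orthogonal projectors. Since $W$ is not determined when $\lambda_L=\lambda_{L+1}$, we weight the loss by the gap $\gamma=(1+\lambda_L)^{-1}-(1+\lambda_{L+1})^{-1}$.

**Corollary 5.2.** *If $1\leqslant\kappa_0\leqslant\eta$ and $n\geqslant L^4$, then $n$ adaptive cell readings determine a space $\widetilde W$ of piecewise constant functions with*

$$\mathbb E[\gamma\,\mathcal L_1]\leqslant C_\sigma L\eta\,n^{-1/(3d+2)} .$$

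Both corollaries are proved in Appendix C.

### 5.3 Adaptive vs. fixed encoders

A **fixed linear encoder** of size $n$ consists of $n$ linear functionals of $Y$, chosen with full knowledge of the model but before $Y$ is drawn. The prediction may be any measurable function of their values. For linear problems with Gaussian inputs, $n$ adaptive functionals are no better than $n$ fixed ones (Traub et al. [1988]). Coarse matrices behave differently (proof in Appendix D).

**Theorem 5.3.** *(i) Let $\sigma>0$ and $\alpha>0$. For every sufficiently large $n$, there is a model (2) with $J=1$, satisfying Assumption 2.1, on which every fixed linear encoder of size $n$ has $\mathcal E\geqslant n^{-\alpha}$.*

*(ii) Let $\sigma\geqslant100$. For every sufficiently large $n$, there is a planar resistor network satisfying Assumption 2.1 on which every fixed linear encoder of size $n$ has $\mathcal E\geqslant n^{-21(\log\sigma)/\sigma}$.*

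On the same models, energy sampling achieves $4(e^{\sigma^2}-1)/n$.

## 6 Conclusion

In the worst case, the number of readings needed to predict a coarse matrix of a lognormal medium depends only on the log-variance and the accuracy. The optimal rate requires the measurements to depend on the input, which gives a mathematical reason to prefer input-dependent encoders to fixed linear ones.

The results have several limits:

- The strategy depends on the law, so it carries no out-of-distribution guarantee.
- It uses $n$ sequential rounds. We do not bound training cost or tree size, and we do not show that a shallow Transolver realizes it.
- Corollaries 5.1 and 5.2 concern $L^2$-type norms, and we do not claim that their exponents are optimal. They do not supply the energy regularity assumed in the error bound of Rudikov et al. [2026].
- Theorem 5.3(i) uses a specially constructed trial space. Whether it holds for standard finite elements remains open.

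## A Theoretical Guarantees and Proofs

### A.1 Setup

Let $P$ be the orthogonal projector onto $e^{y/2}U$, and put

$$R=I-2P,\qquad X=(I-P)e^{y/2}B .$$

The operator $R$ is symmetric and orthogonal, and $RX=X$. The columns of $X$ are $x_a=e^{y/2}v_a$. Hence

$$S=X^\top X,\qquad N_e=X^\top1_eX\succeq0,\qquad\|N_e\|_F\leqslant\operatorname{tr}N_e=\nu_e .$$

**Lemma A.1** (derivatives)**.** *For directions $z,z'\in\mathbb R^{\mathcal T}$,*

$$\partial_zX=\tfrac12RzX,\qquad\partial_zS=X^\top zX,\qquad\partial_z\partial_{z'}S=\tfrac12X^\top(zRz'+z'Rz)X .$$

*Proof.* Write $P=A(A^\top A)^{-1}A^\top$, where $A=e^{y/2}A_0$ and the columns of $A_0$ form a basis of $U$. Since $\partial_zA=\frac12zA$,

$$\partial_zP=\tfrac12\big[(I-P)zP+Pz(I-P)\big].$$

Therefore

$$\partial_zX=\tfrac12\big[(I-P)z-(I-P)zP-Pz(I-P)\big]e^{y/2}B=\tfrac12RzX .$$

The other two identities follow from the product rule and $RX=X$. □

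These formulas also show that all derivatives of $X$ grow at most exponentially in $y$.

Write $Y=y_0+\sum_jg_j\varphi_j$, where $g$ is standard Gaussian and $\Sigma=\sum_j\varphi_j\varphi_j^\top$. For $\theta\in[0,1]$, let $g'=\theta g+\sqrt{1-\theta^2}\,\widetilde g$, where $\widetilde g$ is an independent copy of $g$. Primed fields and operators are evaluated at $g'$. For smooth $F,G$ with the above growth, Gaussian integration by parts gives the standard identity

$$\frac d{d\theta}\mathbb E[F(g)G(g')]=\mathbb E[\nabla F(g)\cdot\nabla G(g')]. \tag{3}$$

On $\mathcal H\otimes\mathcal H$, define

$$\boldsymbol\Sigma=\sum_j\varphi_j\otimes\varphi_j=\sum_{e,e'}\Sigma(e,e')\,1_e\otimes1_{e'},\qquad\mathbf R=R\otimes R',\qquad z_{ab}=\boldsymbol\Sigma(x_a\otimes x_b').$$

The operator $\boldsymbol\Sigma$ is symmetric with norm at most $\sigma^2$, and $\mathbf R$ is orthogonal. The **overlap** is

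$$Q(\theta)=\sum_{e,e'}\Sigma(e,e')^2\,\mathbb E[\nu_e\nu'_{e'}]=\mathbb E\sum_{a,b}\|z_{ab}\|^2 .$$

**Lemma A.2** (overlap inequality)**.** *For $0\leqslant\theta\leqslant1$, $Q(\theta)\leqslant e^{\sigma^2\theta}Q(0)$.*

*Proof.* By Lemma A.1, $\partial\nu_e/\partial g_j=\sum_a\langle x_a,1_eR\varphi_jx_a\rangle$. Insert this into (3). The sum over $e,e'$ produces $\boldsymbol\Sigma^2$, and the sum over $j$ produces $\boldsymbol\Sigma$. Thus

$$\frac{dQ}{d\theta}=\mathbb E\sum_{a,b}\big\langle x_a\otimes x_b',\ \boldsymbol\Sigma^2\mathbf R\boldsymbol\Sigma(x_a\otimes x_b')\big\rangle=\mathbb E\sum_{a,b}\langle z_{ab},\boldsymbol\Sigma\mathbf Rz_{ab}\rangle\leqslant\sigma^2Q .$$

Integrating proves the claim. □

*Proof of Proposition 4.4.* Let $h(\theta)=\mathbb E\langle S(g),S(g')\rangle_F$, with dots denoting derivatives in $\theta$. The left side of the proposition is $h(1)-h(0)$. By (3) and Lemma A.1, $\dot h(0)$ is the first sum on the right. The second sum is $Q(0)$.

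Apply (3) twice, using

$$\frac{\partial^2S_{ab}}{\partial g_j\partial g_k}=\tfrac12\big(\langle\varphi_jx_a,R\varphi_kx_b\rangle+\langle\varphi_jx_b,R\varphi_kx_a\rangle\big).$$

This gives

$$\ddot h(\theta)=\tfrac12\,\mathbb E\sum_{a,b}\big(\langle z_{aa},\mathbf Rz_{bb}\rangle+\langle z_{ab},\mathbf Rz_{ba}\rangle\big)\leqslant\tfrac12\,\mathbb E\Big\|\sum_az_{aa}\Big\|^2+\tfrac12Q(\theta).$$

By Cauchy–Schwarz, $\|\sum_a1_ex_a\otimes1_{e'}x_a'\|^2\leqslant\nu_e\nu'_{e'}$. Multiplying by $\Sigma(e,e')^2$ and summing yields $\mathbb E\|\sum_az_{aa}\|^2\leqslant Q(\theta)$. Hence $\ddot h(\theta)\leqslant e^{\sigma^2\theta}Q(0)$ by Lemma A.2. Taylor's formula now gives

$$h(1)-h(0)\leqslant\dot h(0)+Q(0)\int_0^1(1-\theta)e^{\sigma^2\theta}\,d\theta=\dot h(0)+\beta_\sigma Q(0).\qquad\square$$

### A.2 One-step and global estimates

Rescale $B$ so that $\mathbb E\tau^2=1$, and put $\mu=1+\rho^2$. Given the history at time $t$, the next cell is independent of $Y$. By induction, the conditional law of $Y$ is Gaussian. Its covariance satisfies $\Sigma_0=\Sigma$ and

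$$\Sigma_{t+1}(e,e')=\Sigma_t(e,e')-\frac{\Sigma_t(e,e_{t+1})\,\Sigma_t(e_{t+1},e')}{\Sigma_t(e_{t+1},e_{t+1})+\rho^2\sigma^2}. \tag{4}$$

The denominator is at most $\mu\sigma^2$. If it vanishes, so does the corresponding row of $\Sigma_t$, and we read the quotient as zero.

At time $t$, write $\bar\nu_e=\mathbb E_t\nu_e$, $\bar N_e=\mathbb E_tN_e$ and $m_t=\mathbb E_t\tau$. Define

$$q_t=\sum_{e,e'}\Sigma_t(e,e')\langle\bar N_e,\bar N_{e'}\rangle_F\geqslant0,\qquad Q_t=\sum_{e,e'}\Sigma_t(e,e')^2\bar\nu_e\bar\nu_{e'},\qquad\mathcal E_t=\mathbb E\|S-S_t\|_F^2 .$$

The sequence $\mathcal E_t$ is nonincreasing. Proposition 4.4, applied to the conditional law, gives

$$\mathcal E_t\leqslant\mathbb Eq_t+\beta_\sigma\mathbb EQ_t. \tag{5}$$

**Lemma A.3** (total overlap)**.** *We have $\sum_{t<n}\mathbb EQ_t\leqslant2\mu\sigma^4$.*

*Proof.* Let $\Phi_t=\sum_e\nu_e\Sigma_t(e,e)$, with the true energies $\nu_e$. Then $0\leqslant\Phi_{t+1}\leqslant\Phi_t\leqslant\sigma^2\tau$. By (4) and the sampling rule,

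$$\Delta_t:=\mathbb E_t[\Phi_t-\Phi_{t+1}]\geqslant\frac{Q_t}{\mu\sigma^2m_t}.$$

Put $A=\sum_{t<n}\Delta_t$. It is square integrable, since $\Delta_t\leqslant\sigma^2m_t$. As $\Delta_t$ is known at time $t$,

$$\mathbb EA^2\leqslant2\sum_{t<n}\mathbb E\Big[\Delta_t\sum_{t\leqslant i<n}\Delta_i\Big]=2\sum_{t<n}\mathbb E[\Delta_t(\Phi_t-\Phi_n)]\leqslant2\sigma^2\,\mathbb E[A\tau].$$

Cauchy–Schwarz gives $(\mathbb E[A\tau])^2\leqslant\mathbb EA^2$, so $\mathbb E[A\tau]\leqslant2\sigma^2$. Finally,

$$\sum_{t<n}\mathbb EQ_t\leqslant\mu\sigma^2\sum_{t<n}\mathbb E[m_t\Delta_t]=\mu\sigma^2\,\mathbb E[\tau A]\leqslant2\mu\sigma^4.\qquad\square$$

**Lemma A.4** (gain from one reading)**.** *We have $\mathcal E_t-\mathcal E_{t+1}\geqslant(\mathbb Eq_t)^2/(\mu\sigma^2)$.*

*Proof.* By orthogonality, the left side equals $\mathbb E\|S_{t+1}-S_t\|_F^2$. Condition on the history and on $e_{t+1}=e$. By Gaussian integration by parts, the covariance of the new reading with $S$ is

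$$G_e=\sum_{e'}\Sigma_t(e,e')\bar N_{e'} .$$

This is also its covariance with $S_{t+1}$. The reading has variance at most $\mu\sigma^2$. Cauchy–Schwarz therefore bounds the conditional mean of $\|S_{t+1}-S_t\|_F^2$ below by $\|G_e\|_F^2/(\mu\sigma^2)$.

Moreover, $q_t=\sum_e\langle\bar N_e,G_e\rangle_F\leqslant\sum_e\bar\nu_e\|G_e\|_F$. Averaging over $e$ and using Jensen's inequality,

$$\mathbb E_t\|S_{t+1}-S_t\|_F^2\geqslant\frac1{\mu\sigma^2}\sum_e\frac{\bar\nu_e}{m_t}\|G_e\|_F^2\geqslant\frac{(q_t/m_t)^2}{\mu\sigma^2}.$$

Since $\mathbb Em_t^2\leqslant1$, Cauchy–Schwarz gives $\mathbb E(q_t/m_t)^2\geqslant(\mathbb Eq_t)^2$. □

*Proof of Theorem 4.1.* Assume $\mathcal E_n>0$. By (5), each $t<n$ is of at least one of two types.

1. **$\beta_\sigma\mathbb EQ_t\geqslant\mathcal E_t/2$.** Since $\mathcal E_t\geqslant\mathcal E_n$, Lemma A.3 allows at most $4\mu\sigma^4\beta_\sigma/\mathcal E_n$ such times.
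2. **$\mathbb Eq_t\geqslant\mathcal E_t/2$.** Lemma A.4 gives $\mathcal E_{t+1}^{-1}-\mathcal E_t^{-1}\geqslant1/(4\mu\sigma^2)$. There are thus at most $4\mu\sigma^2/\mathcal E_n$ such times.

Adding the two counts,

$$n\,\mathcal E_n\leqslant4\mu(\sigma^4\beta_\sigma+\sigma^2)=4\mu(e^{\sigma^2}-1).\qquad\square$$

## B Regression Trees

*Proof of Corollary 4.3.* We run the strategy with $\rho=1$ and generate the noise by dithered quantization (see Agustsson and Theis [2020]). For each reading, draw independently a standard Gaussian $G\in\mathbb R^3$ and a uniform $D\in[0,1]$. Put

$$\ell=2\sigma|G|,\qquad k=\lfloor Y_e/\ell+D\rfloor,\qquad O=\ell\,(k+\tfrac12-D).$$

Given $Y$, the past and $\ell$, the difference $O-Y_e$ is uniform on $[-\ell/2,\ell/2]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Hence $O-Y_e$ is $\mathcal N(0,\sigma^2)$, independently of $Y$ and the past. Passing only $O$ to the strategy gives error at most $8(e^{\sigma^2}-1)/n$.

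Doubling and bisection find $k$ with $O(\log(2+|k|))$ threshold tests on $Y_e$. To bound $k$, write $\mathbb E_tY_e=\sum_{i\leqslant t}c_i(e)\zeta_i$, where the $\zeta_i$ are the standardized innovations of the readings. By (4),

$$\sum_{i\leqslant t}c_i(e)^2=\Sigma_0(e,e)-\Sigma_t(e,e)\leqslant\sigma^2 .$$

Cauchy–Schwarz then gives $\mathbb EY_{e_{t+1}}^2\leqslant(t+1)\sigma^2$. Since $\mathbb E|G|^{-1}<1$, we obtain $\mathbb E|k|\leqslant1+\sqrt n$. By Jensen's inequality, the mean total number of tests is $O(n\log(2n))$.

Divide the error and the mean number of tests by their respective bounds. Averaged over the auxiliary randomness, the sum of the two ratios is at most 2. Fix a value of that randomness for which this inequality holds. The result is a deterministic tree with error at most $16(e^{\sigma^2}-1)/n$.

Finally, cut the tree at a large depth and output zero at the new leaves. By dominated convergence, the additional error can be made arbitrarily small. □

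## C Solutions and Spectral Subspaces

Divide the unit cube into $k^d$ equal cubes, and let $\Pi$ be the $L^2$ projector onto the functions constant on each. For $q\geqslant d$ and a weight $w\geqslant0$,

$$\int w\,|v-\Pi v|^2\leqslant C_q\,k^{-2+2d/q}\,\|w\|_{L^q}\|\kappa^{-1}\|_{L^q}\int\kappa|\nabla v|^2. \tag{6}$$

Indeed, on each small cube the Sobolev–Poincaré inequality gives

$$\|v-\Pi v\|_{L^{2q/(q-1)}}\leqslant C_q\,k^{-1+d/q}\|\nabla v\|_{L^{2q/(q+1)}} .$$

Apply Hölder's inequality on both sides and sum over the cubes. We also use the following consequence of Jensen's inequality, valid for $q\geqslant2$:

$$\big(\mathbb E\|e^{\pm Y}\|_{L^q}^2\big)^{1/2}\leqslant e^{q\sigma^2/2}. \tag{7}$$

*Proof of Corollary 5.1.* Outside $\mathcal D$, extend $u$ and $f$ by zero and $\kappa$ by one. For $F\in L^2((0,1)^d)$, let $z$ solve $-\Delta z=F$ on the cube with zero boundary values, and put $\|F\|_{-1}=\|\nabla z\|_{L^2}\leqslant\|F\|_{L^2}$.

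We have $\int\kappa|\nabla u_F|^2=(F,u_F)=\int\nabla z\cdot\nabla u_F$. Cauchy–Schwarz gives $(F,u_F)\leqslant\int\kappa^{-1}|\nabla z|^2$. Since $\kappa_0\geqslant1$,

$$\big(\mathbb E(F,u_F)^2\big)^{1/2}\leqslant e^{\sigma^2}\|F\|_{-1}^2. \tag{8}$$

Let $f_1,\dots,f_{k^d}$ be the $L^2$-normalized indicators of the small cubes, and let $T=\sum_j\|f_j\|_{-1}^2$. The $j$-th Dirichlet eigenvalue of the cube is at least $cj^{2/d}$. By Ky Fan's principle, $T\leqslant C\sum_{j\leqslant k^d}j^{-2/d}$. Thus $T\leqslant C\log(2k)$ for $d=2$, and $T\leqslant Ck$ for $d=3$.

Apply Theorem 4.1 to the response matrix of $\sqrt Tf,f_1,\dots,f_{k^d}$, and put $\widetilde u=\mathbb E_nu$. The first row of this matrix contains the numbers $\sqrt T(f_j,u)$. By (8), $\mathbb E\tau^2\leqslant4e^{2\sigma^2}T^2$. Therefore

$$\mathbb E\|\Pi(u-\widetilde u)\|_{L^2}^2\leqslant C_\sigma T/n .$$

Conditional expectation is an orthogonal projection. Hence (6) with $w=1$, together with (7) and (8), gives

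$$\mathbb E\|(I-\Pi)(u-\widetilde u)\|_{L^2}^2\leqslant\mathbb E\|(I-\Pi)u\|_{L^2}^2\leqslant C_{\sigma,q}\,k^{-2+2d/q}.$$

For $d=2$, take $k=n$ and $q=4$. For $d=3$, take $k=\lceil n^{1/3}\rceil$ and $q=\max\{3,2/\delta\}$. □

*Proof of Corollary 5.2.* Take $k=\lceil n^{1/(3d+2)}\rceil$. The range $W_0$ of $\Pi$ has dimension $J=k^d\geqslant n^{1/4}\geqslant L$. Work in $L^2(\omega)$ with inner product $s$. For the $s$-orthonormal eigenvectors $\phi_i$, put $t_i=(1+\lambda_i)^{-1}$ and $T=\sum_it_i\,s(\phi_i,\cdot)\phi_i$. On $W_0$, consider the forms

$$M(w)=s(w,w),\qquad K(w)=\min_{v\in V^h(\omega)}\big[a(v,v)+s(v-w,v-w)\big]=s(w,(I-T)w).$$

Both have the form (2). Represent them in the basis of indicators normalized in $L^2(\kappa_0\,dx)$. Apply Theorem 4.1 to $S=M\oplus K$, obtaining $S_n=M_n\oplus K_n$. Note that $M_n\succ0$ and $0\preceq K_n\preceq M_n$. Let $\widetilde W$ be spanned by the first $L$ eigenvectors of the pencil $(K_n,M_n)$.

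*Prediction error.* The matrix $M$ is diagonal, and its entries are weighted averages of $e^Y$. Hence $\mathbb EM_{jj}^{\pm2}\leqslant e^{2\sigma^2}$ and $\tau\leqslant2\operatorname{tr}M$. For $\varepsilon=\|M^{-1}\|\,\|S-S_n\|_F$, Cauchy–Schwarz gives

$$\mathbb E\varepsilon\leqslant C_\sigma J^{3/2}n^{-1/2}.$$

For $0\neq w\in W_0$, both $|M_n(w)-M(w)|$ and $|K_n(w)-K(w)|$ are at most $\varepsilon M(w)$. Since $K_n(w)\leqslant M_n(w)$, the quotients $K_n(w)/M_n(w)$ and $K(w)/M(w)$ differ by at most $2\varepsilon$.

*Compression error.* Let $P_0$ be the $s$-orthogonal projector onto $W_0$. Let $\delta$ be the factor multiplying the energy in (6), with $w=\kappa$ and $q=2d$. By (7), $\mathbb E\delta\leqslant C_\sigma\eta/k$.

Since $a(T^{1/2}x,T^{1/2}x)\leqslant s(x,x)$, inequality (6) gives $T^{1/2}(I-P_0)T^{1/2}\preceq\delta I$. The operators $P_0TP_0$ and $T^{1/2}P_0T^{1/2}$ have the same nonzero eigenvalues. The $i$-th eigenvalue of $(K,M)$ on $W_0$ is therefore at most $1-t_i+\delta$.

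*Conclusion.* Compare the two pencils by min–max, first on $W_0$ and then on $\widetilde W$. For $i\leqslant L$, the $i$-th eigenvalue of $(K,M)$ on $\widetilde W$ is at most $1-t_i+\delta+4\varepsilon$. Thus

$$\operatorname{tr}(P_{\widetilde W}T)\geqslant\sum_{i\leqslant L}t_i-L(\delta+4\varepsilon).$$

Put $p_i=\|P_{\widetilde W}\phi_i\|_s^2\in[0,1]$. Then $\sum_{i\leqslant L}(1-p_i)=\mathcal L_1$ and $\sum_{i>L}p_i\leqslant\mathcal L_1$, so

$$\operatorname{tr}(P_{\widetilde W}T)=\sum_it_ip_i\leqslant\sum_{i\leqslant L}t_i-\gamma\mathcal L_1 .$$

Hence $\gamma\mathcal L_1\leqslant L(\delta+4\varepsilon)$. Take expectations and insert the value of $k$. □

## D Lower Bounds

### D.1 Adaptive measurements

*Proof of Theorem 4.2.* (i) Put $a=e^{\sigma^2}-1$. At least $n$ layers are unread. Given the history, they are independent with their original law. The mean square error is therefore at least $(\mathbb ES)^2a/(4n)$, while $\mathbb ES^2=(\mathbb ES)^2(1+a/(2n))$. Thus

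$$\mathcal E\geqslant\frac a{4n+2a}\geqslant\frac1{18}\min\Big\{1,\frac{4a}n\Big\}.$$

(ii) Given the measurements, $Y$ is Gaussian with covariance $\sigma^2(I-P)$, where $P$ is an orthogonal projector of rank at most $n$. Let $D=N^{-1}\operatorname{diag}(\mathbb E_ne^{Y_i})$. The second-order Hermite component of $S$ shows that its conditional variance is at least

$$\frac{\sigma^4}2\|(I-P)D(I-P)\|_F^2\geqslant\frac{\sigma^4}{2N}\big(\operatorname{tr}(I-P)D\big)^2 .$$

Let $\pi_i$ be the conditional probability that $Y_i>0$. Then $ND_{ii}\geqslant\pi_i$, so

$$N\operatorname{tr}(I-P)D\geqslant\sum_i(1-P_{ii})\pi_i\geqslant\sum_i\pi_i-n .$$

The right side has mean $N/4$. By Jensen's inequality, the mean square error is at least $\sigma^4/(32N)$. Finally, $\mathbb ES^2\leqslant e^{2\sigma^2}$. □

### D.2 Fixed encoders

In both constructions, $m$ Gaussian variables decide which of $2^m$ further variables matters. Let $m=\lceil2\log_2n\rceil$, and let $g\in\mathbb R^m$ and $Z=(Z_b)_{b\in\{\pm\}^m}$ be independent standard Gaussian vectors.

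**Lemma D.1** (hidden coordinate)**.** *Let $S(g,Z)$ be square integrable, and put $p_b=\mathbb E[Z_bS\mid g]$. Suppose that $p_b\geqslant0$, that $\sum_bp_b\leqslant1$, and that all $p_b$ have the same mean. Then every function $\widetilde S$ of $n$ fixed linear functionals of $(g,Z)$ satisfies*

$$\mathbb E(S-\widetilde S)^2\geqslant\mathbb E|p|^2-1/n .$$

*Proof.* We may assume that $\widetilde S$ is square integrable. It is a function of $(g,PZ)$ for a fixed orthogonal projector $P$ of rank at most $n$. The variable $\zeta=\langle(I-P)p,Z\rangle$ satisfies

$$\mathbb E[\zeta\widetilde S]=0,\qquad\mathbb E[\zeta S]=\mathbb E\zeta^2=\mathbb E|(I-P)p|^2 .$$

By Cauchy–Schwarz, the error is at least $\mathbb E|p|^2-\operatorname{tr}(P\,\mathbb E[pp^\top])$. The symmetric matrix $\mathbb E[pp^\top]$ has nonnegative entries and row sums at most $2^{-m}$. Its norm is therefore at most $2^{-m}\leqslant n^{-2}$. □

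*Proof of Theorem 5.3(i).* We may assume $\alpha<1$. The construction imitates the Fourier phase estimation of Jordan [2005].

*Step 1: a Fourier switch.* For even $q$, let $\psi(x)=q^{-1/2}(e^{ijx})_{j=0}^{q-1}\in\mathbb C^q$. The vectors $\psi(x_l)$, with $x_l=(2l+1)\pi/q$ and $-q/2\leqslant l<q/2$, form an orthonormal basis. Let $\Pi_\pm$ project onto the span of those with $\pm x_l>0$, and put $\pi_\pm(x)=|\Pi_\pm\psi(x)|^2$. Then $\pi_++\pi_-=1$ and $\pi_+(-x)=\pi_-(x)$.

The bound

$$|\langle\psi(x),\psi(x_l)\rangle|\leqslant\frac1{q\,|\sin((x-x_l)/2)|}$$

shows that $\pi_\mp(x)\to0$ as $q\to\infty$ whenever $\pm\sin x>0$. By dominated convergence, we can fix $q$ with

$$\mathbb E\big[\pi_+(g_1)^2+\pi_-(g_1)^2\big]\geqslant2^{-\alpha/4}.$$

Let $\Psi=\bigotimes_t\psi(g_t)$ and $\Pi_b=\bigotimes_t\Pi_{b_t}$. The entries of $\Psi$ are $re^{iky_j}$, indexed by $j\in\{0,\dots,q-1\}^m$, where

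$$r=q^{-m/2},\qquad k=q\sqrt m/\sigma,\qquad y_j=\langle j,g\rangle/k .$$

Each $y_j$ has variance at most $\sigma^2$.

*Step 2: the energy.* Put $A=1/\cosh(\pi k/2)$. The unknown is $z\in\mathbb C^{q^m}$. To each real coordinate $x$ of $z$, attach the energy

$$\tfrac12(1+c)(x-r)^2+\tfrac12(1-c)(x+r)^2=x^2+r^2-2crx .$$

Here $c=A\cos(ky_j)$ for $x=\operatorname{Re}z_j$, and $c=A\sin(ky_j)$ for $x=\operatorname{Im}z_j$. Add the terms $e^{\sigma Z_b}|\Pi_bz|^2$. The total is

$$|z|^2+2-2A\operatorname{Re}\langle z,\Psi\rangle+\sum_be^{\sigma Z_b}|\Pi_bz|^2,$$

and its minimum is

$$S=2-A^2\sum_b\frac{\prod_t\pi_{b_t}(g_t)}{1+e^{\sigma Z_b}}\in[1,2].$$

Thus $p_b=c_0A^2\prod_t\pi_{b_t}(g_t)$, where $c_0=-\mathbb E[Z_b/(1+e^{\sigma Z_b})]\in(0,1)$. Lemma D.1 applies. Since $A\geqslant e^{-O(\sqrt{\log n})}$, every fixed encoder has mean square error at least

$$c_0^2A^4\,2^{-\alpha m/4}-1/n\geqslant n^{-\alpha/2-o(1)} .$$

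This exceeds $8n^{-\alpha}$ for large $n$.

*Step 3: realization in the form (2).* The Fourier transform of $1/\cosh$ and the rule for conductances in series give

$$1\pm A\cos(ky-\vartheta)=\frac1\pi\int_{\mathbb R}\frac{1\pm\cos(kt-\vartheta)}{\cosh(y-t)}\,dt,$$

$$\frac{x^2}{\cosh(y-t)}=\min_{w\in\mathbb R}\big[2e^{y-t}w^2+2e^{t-y}(x-w)^2\big].$$

Take $\vartheta\in\{0,\pi/2\}$, and replace each integral by its Riemann sum of step $h$ over $|t|\leqslant1/h$. All weights are nonnegative. The resulting minimum $S^{(h)}$ therefore has the form (2), with cell variables $\pm y_j$ and $\sigma Z_b$.

As $h\to0$, the Riemann sums converge pointwise and stay uniformly bounded. The limiting quadratic form in $z$ is positive definite, so $S^{(h)}\to S$ pointwise. Testing with $z=0$ shows that $S^{(h)}$ is uniformly bounded. Hence $S^{(h)}\to S$ in mean square. For small $h$, every fixed encoder has mean square error at least $5n^{-\alpha}$ on $S^{(h)}$, while $\mathbb E(S^{(h)})^2\leqslant5$. □

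*Proof of Theorem 5.3(ii).* Take a complete binary tree of depth $m$, with root at potential 1. Join each vertex of depth $t-1$ to its two children, labeled $\pm$, by conductances $1$ and $e^{\pm\sigma g_t}$ in series. The two links then have conductances $(1+e^{\mp\sigma g_t})^{-1}$, which sum to one. Join each leaf $b$ to a common ground by conductance $e^{Z_b}$.

This network is planar, and its effective conductance satisfies $S\leqslant1$. By Gaussian integration by parts, $p_b=\mathbb E[\nu_b\mid g]$, where $\nu_b$ is the energy in the grounding edge of $b$. The means of the $p_b$ agree by symmetry, so Lemma D.1 applies.

Put $\delta=1/\sigma$. Consider the event that $|\sigma g_t|\geqslant2\log\sigma$ for every $t$. It has probability at least

$$(1-2\delta\log\sigma)^m\geqslant e^{-4m\delta\log\sigma}.$$

On this event, follow the path to the leaf $b=\operatorname{sign}g$. Its links have conductance at least $1/2$, and the links leaving it have conductance at most $\delta^2$.

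Let $v_t$ be the potential of its vertex of depth $t$, and let $I_t$ be the current entering that vertex. All potentials and downward currents are nonnegative, so

$$v_{t-1}\leqslant v_t+2I_t,\qquad I_{t-1}\leqslant I_t+\delta^2v_{t-1}.$$

Consequently,

$$\delta v_{t-1}+I_{t-1}\leqslant(1+\delta)(1+2\delta)(\delta v_t+I_t)\leqslant e^{3\delta}(\delta v_t+I_t).$$

Given $g$, we have $1\leqslant e^{Z_b}\leqslant2$ with probability greater than $1/4$. In that case $I_m\leqslant2v_m$. Since $v_0=1$, iteration gives $\delta\leqslant3e^{3\delta m}v_m$. Also $\nu_b\geqslant v_m^2$, so $p_b\geqslant\delta^2e^{-6\delta m}/36$ on the event above. Therefore

$$\mathbb E|p|^2\geqslant(\delta/6)^4\,e^{-m\delta(12+4\log\sigma)}\geqslant(\delta/6)^4\,e^{-7m\delta\log\sigma}\geqslant c_\sigma\,n^{-20.3\,\delta\log\sigma}.$$

For $\sigma\geqslant100$ we have $21\delta\log\sigma<1$. Lemma D.1 and $S\leqslant1$ now give the claim for all large $n$. □
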